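\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}

\title{How Often Must a Bandwidth Be Reselected?\\
Sharp Bounds for Sequential Kernel Prediction of a Lipschitz Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential cross-validation selects the bandwidth of a one-sided kernel predictor at $N$ out of $T$ time points and holds it fixed in between. We determine how large $N$ must be, for any selection method, if the cumulative risk is to stay within a constant factor of that of the best bandwidth in $[2,T]$, uniformly over a Lipschitz ball of means. The errors are i.i.d.\ with finite fourth moment. The kernel is Lipschitz, positive on $[0,1)$ and zero elsewhere. If the time points do not depend on the data, the smallest attainable factor has the exact order $1+\min\{(T/N^4)^{2/3},(T/(N\log^3T))^{2/9}\}$, and cross-validation with a suitable upper limit on the bandwidth attains it. Thus order $T^{1/4}$ selections are necessary and sufficient. If the time points may depend on the data, the threshold drops to $(1/3+o(1))\log T/\log\log T$.
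\end{abstract}

\section{Introduction}

Kernel smoothers that use only past data are a standard device for forecasting and monitoring a drifting mean. Their bandwidth has to be chosen while the data are still coming in. Each revision has a price: a criterion must be minimized again and, in monitoring, a control limit must be recalibrated. This paper asks how many revisions are unavoidable.

Suppose that the observations
\begin{equation}\label{model}
 Y_i=m(i/T)+\epsilon_i,\qquad 1\le i\le T,
\end{equation}
are revealed one at a time, and that $Y_i$ is predicted by a Nadaraya--Watson average of $Y_1,\dots,Y_{i-1}$. \citet{St10} proposed to minimize the sum of past squared prediction errors at $N$ time points and to keep each minimizer until the next of them. For bandwidths proportional to $T$ he proved uniform laws of large numbers for this criterion and consistency of its minimizer. He requires $N=o(T)$ for i.i.d.\ errors and fixed $N$ for dependent errors. The points may be random if they are independent of the errors. Functional central limit theorems were added in \citet{St12}.

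Those results restrict $N$ only from above, and they do not address the risk of the predictions made with the selected bandwidths. The natural strengthening is an oracle inequality: for every Lipschitz mean, this risk should be at most $\rho$ times the risk of the best bandwidth. We show how far such a strengthening can go, for i.i.d.\ errors, bandwidths in $[2,T]$ and the kernels of Section~\ref{sec:ass}.
\begin{itemize}
\item[(i)] If the time points do not depend on the data, no method achieves bounded $\rho$ unless $N$ is at least of order $T^{1/4}$. We find the order of the best $\rho$ for every $N$. It is attained by sequential cross-validation, whose search range has to be truncated when $N$ is below about $T^{2/11}$.
\item[(ii)] The independence of time points and errors is costly. Without it, the threshold for bounded $\rho$ is $(1/3+o(1))\log T/\log\log T$. For fixed $N$ the order of the best $\rho$ falls from $(T/\log^3T)^{2/9}$ to $(T/\log^3T)^{2/(9N)}$.
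\end{itemize}

Optimality of cross-validation for a complete sample goes back to work such as \citet{HM85}; one-sided criteria are treated by \citet{HY98} and \citet{GPW99}. There the bandwidth is selected once. Online methods that combine several bandwidths or forgetting factors, as in \citet{GL12} and \citet{WGY26}, revise their weights at every step. The effect of revising forecasting models less often has been studied empirically by \citet{SP24}. Budgets on the number of switches are well understood for adversarial losses, see \citet{AT18} and \citet{CYLK19}. The regret bounds obtained there are at least of order $\sqrt T$, whereas the whole oracle risk in our problem is $O(T^{1/3})$. We know of no earlier lower bound on the number of bandwidth selections.

Several ideas are borrowed. That a small risk at one mean forces a large risk at another is the theme of \citet{BL96}. Hiding a change in one of many windows is a standard device, used recently by \citet{GIZ26}. Chains of alternatives serve to handle data-dependent grids in batched bandits \citep{GHRZ19}. Our upper bounds start from the be-the-leader inequality \citep{KV05}. Their main new ingredient is Lemma~\ref{lem:key}, by which the bias along a decreasing sequence of bandwidths controls the bias of all smaller bandwidths simultaneously. It allows us to match the lower bounds without logarithmic losses.

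Section~\ref{sec:ass} states the assumptions and the criterion, and Section~\ref{sec:cv} defines the cross-validation rules. Prescribed time points are treated in Section~\ref{sec:pre} and data-driven ones in Section~\ref{sec:dd}. All proofs are in the appendix.

\section{Assumptions and Bandwidth Rules}\label{sec:ass}

Let $\calL$ be the class of positive functions $m$ on $[0,1]$ with Lipschitz constant $L=L(m)\le1$, and write $\mu_i=m(i/T)$. The errors in \eqref{model} are i.i.d.\ with distribution $F$ and
\begin{equation}\label{assF}
 E\epsilon_1=0,\qquad E\epsilon_1^2>0,\qquad E\epsilon_1^4<\infty .
\end{equation}
The kernel $K$ on $[0,\infty)$ satisfies
\begin{equation}\label{assK}
 K\text{ is Lipschitz},\qquad K>0\text{ on }[0,1),\qquad K=0\text{ on }[1,\infty).
\end{equation}
This is the kernel condition of \citet{St10} together with $K(0)>0$. Both assumptions are in force throughout. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $(K,F)$, and $T\ge T_0(K,F)$. We put $\lambda=\log T$.

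For $h\ge2$ and $i\ge2$ the prediction of $Y_i$ is
\[
 \wh m_i(h)=\sum_{j=1}^{i-1}p_{ij}(h)Y_j,\qquad
 p_{ij}(h)=\frac{K((i-j)/h)}{\sum_{r=1}^{i-1}K(r/h)} .
\]
A \emph{rule} $\wh h=(\wh h_2,\dots,\wh h_T)$ chooses $\wh h_i\in[2,T]$ as a measurable function of $Y_1,\dots,Y_{i-1}$ and of a random element $V$ independent of the errors. Its risk is
\[
 R_m(\wh h)=\sum_{i=2}^TE\bigl(\wh m_i(\wh h_i)-\mu_i\bigr)^2 .
\]
This is the expected sum of squared prediction errors minus $(T-1)E\epsilon_1^2$. Let $R_m^*=R_m(h^*)$ be the minimum of $R_m(h)$ over the constant rules $h\in[2,T]$. It is of order $\lambda$ for constant $m$ and at most of order $T^{1/3}$ on $\calL$, see \eqref{Rstar}. The \emph{oracle ratio} of a rule is
\[
 \rho(\wh h)=1\vee\sup_{m\in\calL}\frac{R_m(\wh h)}{R_m^*}.
\]

\begin{definition}
A rule is \emph{$N$-prescribed} if there is a set $\calS$ of at most $N-1$ time points, depending on $V$ only, such that $\wh h_{i+1}=\wh h_i$ for $i\notin\calS$. The infimum of $\rho(\wh h)$ over these rules is denoted by $\rho^{\rm pre}_{T,N}$.
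\end{definition}

The initial choice counts as one of the $N$ selections. At the points of $\calS$ the rule may use the past data in any way.

\begin{remark}
\citet{St10} confines $\xi=T/h$ to a fixed interval $[1,\Xi]$. We admit all $h\in[2,T]$, for the rule and for the oracle. Indeed, under a nonconstant linear trend every fixed $\xi$ has risk of order $T$, by \eqref{lag}, while $R_m^*=O(T^{1/3})$.
\end{remark}

\section{Sequential Cross-Validation on a Schedule}\label{sec:cv}

Fix an integer $1\le D\le T$ and an upper limit $H\in[2,T]$. The \emph{update times} are the positive multiples of $D$ below $T$. At an update time $t$, let $\wt h_t$ be any measurable minimizer over $[2,H]$ of the sequential cross-validation criterion
\[
 CV_{t/T}(h)=\frac1T\sum_{i=2}^t\bigl(Y_i-\wh m_i(h)\bigr)^2 .
\]
The rule $\wh h^{D,H}$ uses the bandwidth $H$ for $i\le D$ and $\wt h_t$ for $t<i\le t+D$. It is $N$-prescribed if $D=\lceil T/N\rceil$. It requires no knowledge of $F$ or $L$.

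\section{Results for Prescribed Schedules}\label{sec:pre}

\subsection{A lower bound for all rules}

A rule that does well for a constant mean must mostly use large bandwidths. It then cannot follow a bump that comes and goes between two of its time points.

\begin{theorem}\label{th:trade}
Let $N\le T^{1/4}$, and let $\wh h$ be an $N$-prescribed rule whose risk at the constant mean $1$ equals $r$. Then there is $m\in\calL$ with
\[
 R_m^*\le C\Bigl(\frac TN\Bigr)^{1/3}\qquad\text{and}\qquad
 R_m(\wh h)\ge \frac{c\,T}{N\,(N\vee r)^2}.
\]
\end{theorem}

\subsection{Optimality of cross-validation}

One might expect that the mean can mislead cross-validation afresh after every update, or at least once for each dyadic scale of bandwidths. The next theorem shows that the total price is no more than that of a single bump, up to a constant.

\begin{theorem}\label{th:oracle}
For all $D$, $H$ and $m\in\calL$,
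\[
 R_m(\wh h^{D,H})\le C\Bigl\{R_m^*+\frac TH+\Bigl(\frac{D\wedge H}{T}\Bigr)^2
 \min\bigl(L^2D,\,(R_m^*)^3\bigr)\Bigr\}.
\]
\end{theorem}

The two bounds match, which gives our first main result.

\begin{theorem}\label{th:pre}
Uniformly in $1\le N\le T$,
\[
 \rho^{\rm pre}_{T,N}\asymp 1+\min\Bigl\{\Bigl(\frac{T}{N^4}\Bigr)^{2/3},\
 \Bigl(\frac{T}{N\lambda^3}\Bigr)^{2/9}\Bigr\}.
\]
This order is attained by $\wh h^{D,H}$ with $D=\lceil T/N\rceil$, where $H=T$ if $N^{11}\ge T^2\lambda^3$ and $H=T^{7/9}N^{2/9}\lambda^{-1/3}$ otherwise. In particular, $\rho^{\rm pre}_{T,N_T}$ is bounded if and only if $\liminf N_T/T^{1/4}>0$.
\end{theorem}

Without truncation we obtain the following.

\begin{corollary}\label{cor}
Let $\wh h=\wh h^{D,T}$ with $D=\lceil T/N\rceil$.
\begin{itemize}
\item[(i)] If $\lambda\le N\le T$, then $\rho(\wh h)\asymp1+(T/N^4)^{2/3}$.
\item[(ii)] For $1\le N=N_T\le T$ we have $\sup_{m\in\calL}R_m(\wh h)=O(T^{1/3})$ if and only if $\liminf N_T/T^{2/9}>0$.
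\end{itemize}
\end{corollary}

\begin{remark}
By Theorem~\ref{th:pre}, unequal spacing and randomization of the time points gain at most a constant factor. By Corollary~\ref{cor}, untruncated cross-validation at $o(T^{2/9})$ equidistant points has a maximal risk of larger order than the constant bandwidth $T^{2/3}$. These are worst-case statements, and the least favourable mean depends on $T$.
\end{remark}

\section{Extensions to Data-Driven Schedules}\label{sec:dd}

We now let the data decide when the bandwidth changes.

\begin{definition}
A rule is \emph{$N$-adaptive} if, whatever the data, $\wh h_{i+1}\ne\wh h_i$ for at most $N-1$ indices $i$. The infimum of $\rho(\wh h)$ over these rules is denoted by $\rho^{\rm ad}_{T,N}$.
\end{definition}

\begin{theorem}\label{th:ad}
\begin{itemize}
\item[(i)] For fixed $N$ and large $T$,
\[
 \rho^{\rm ad}_{T,N}\asymp (T/\lambda^3)^{2/(9N)},
\]
where the constants may also depend on $N$.
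\item[(ii)] Let $0<\varepsilon<1/3$. There is $c_\varepsilon>0$ such that for large $T$
\begin{align*}
 \rho^{\rm ad}_{T,N}&\ge c_\varepsilon(\log T)^{\varepsilon}
 &&\text{if } N\le\Bigl(\frac13-\varepsilon\Bigr)\frac{\log T}{\log\log T},\\
 \rho^{\rm ad}_{T,N}&\le C
 &&\text{if } N\ge\Bigl(\frac13+\varepsilon\Bigr)\frac{\log T}{\log\log T}.
\end{align*}
\end{itemize}
\end{theorem}

Halving the bandwidth whenever it appears too large may take order $\log T$ changes. The rule behind (ii) saves the factor $\log\log T$ by overreacting: it divides the bandwidth by almost $\log T$, and takes the step back before the extra variance becomes noticeable.

\begin{remark}
The rules that prove the upper bounds contain one tuning constant depending on $(K,F)$, and they run a cross-validated predictor in the background. They therefore economize on changes of the working bandwidth, not on computation. The lower bounds hold even if $F$ is known and computation is unlimited.
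\end{remark}

\appendix
\section{Proofs}

Intervals of time consist of integers. We write $R^*=R_m^*$ and $\dot f(h)=hf'(h)$, where derivatives are understood almost everywhere. The prediction error is decomposed as
\[
 e_i(h)=\wh m_i(h)-\mu_i=z_i(h)-b_i(h),\quad z_i(h)=\sum_jp_{ij}(h)\epsilon_j,\quad
 b_i(h)=\sum_jp_{ij}(h)(\mu_i-\mu_j).
\]

\subsection{Weights and bias}

By \eqref{assK}, the denominator of $p_{ij}(h)$ has exact order $h\wedge i$. Applying $h\,d/dh$ to any of its terms gives $O((h\wedge i)/h)$. Hence
\begin{equation}\label{weights}
 \frac{c\,1\{i-j\le h/2\}}{h\wedge i}\le p_{ij}(h)\le\frac{C\,1\{i-j<h\}}{h\wedge i},
 \qquad |\dot p_{ij}(h)|\le\frac{C\,1\{i-j<h\}}{h}.
\end{equation}
Moreover,
\begin{equation}\label{flat}
 |p_{ij}(h)-1/(i-1)|\le C/h .
\end{equation}
For $i\le h$ this follows from the Lipschitz property, and for $i>h$ both terms are $O(1/h)$. By \eqref{weights}, at least half of the weight lies on lags $i-j\ge c(h\wedge i)$, so that
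\begin{equation}\label{lag}
 \sum_jp_{ij}(h)\min(i-j,d)\ge c\,(h\wedge d),\qquad 1\le d\le i .
\end{equation}
Also $\sum_{i=2}^TEz_i(h)^2\asymp T/h+\lambda$ and $|b_i(h)|\le Lh/T$. Taking $h=T^{2/3}$ and $h=T$ for the upper bounds, we get
\begin{equation}\label{Rstar}
 c\,(T/h^*+\lambda)\le R^*\le CT^{1/3},\qquad R^*\le C\lambda\ \text{ if $m$ is constant}.
\end{equation}

For $g\ge2$ define, with $r$ running through integers,
\[
 \omega_i(g)=\max_{1\le r\le g\wedge(i-1)}\frac1r\sum_{j=i-r}^{i-1}|\mu_i-\mu_j|,
 \qquad \Omega_n(g)=\sum_{i=2}^n\omega_i(g)^2 .
\]
Then $\omega_i(g)\le Lg/T$, and \eqref{weights} gives
\begin{equation}\label{bomega}
 |b_i(h)|\le C\omega_i(g),\qquad |\dot b_i(h)|\le C\,\frac{h\wedge i}{h}\,\omega_i(g),
 \qquad 2\le h\le g .
\end{equation}
For a sequence $x$ let $x_i^\sharp=\max_{1\le r\le i}r^{-1}\sum_{i-r<j\le i}|x_j|$. The maximal inequality of \citet{HL30} states that $\sum_{i\le n}(x_i^\sharp)^2\le C\sum_{i\le n}x_i^2$.

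The following lemma is a converse to \eqref{bomega}.

\begin{lemma}\label{lem:key}
Let $h(2)\ge\dots\ge h(n)\ge2$. For every real sequence $\mu$,
\[
 \sum_{i=2}^n\omega_i(2h(i))^2\le C\sum_{i=2}^nb_i(h(i))^2 .
\]
\end{lemma}

\begin{proof}
Put $h(1)=h(2)$, $h(i)=h(n)$ for $i>n$, and $\Pi f(i)=\sum_jp_{ij}(h(i))f_j$. Let $\beta_i=b_i(h(i))$ for $2\le i\le n$ and $\beta_i=0$ otherwise. Redefining $\mu_i$ for $i>n$, we may assume that $\mu_i=\Pi\mu(i)+\beta_i$ for all $i\ge2$.

Let $a_0=1$, and let $a_{u+1}$ be the least integer $a>a_u$ with $a-a_u\ge2h(a)$. Put $J_u=[a_u,a_{u+1})$, $n_u=|J_u|\ge4$ and $J_{-1}=\emptyset$. Minimality of $a_{u+1}$ and monotonicity of $h$ give
\[
 h(i)\ge n_u/4\ \ (i\in J_u),\qquad 2h(i)\le n_u\ \ (i\ge a_{u+1}),\qquad n_{u+1}\le n_u .
\]
Thus, for $i\in J_u$, both $\Pi f(i)$ and $\omega_i(2h(i))$ involve only indices in $J_{u-1}\cup J_u$. If $u\ge1$, then $i>h(i)$ and the weights of $\Pi f(i)$ are at most $C/n_u$.

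We have $\mu=\mu_1+\sum_vf^{(v)}$, where $f=f^{(v)}$ solves $f_1=0$ and $f_i=\Pi f(i)+\beta_i1\{i\in J_v\}$. Fix $v$, put $\alpha_v^2=\sum_{J_v}\beta_i^2$, and let $o_u=\max_{J_u}f-\min_{J_u}f$.

\emph{Step 1: the blocks $J_v$ and $J_{v+1}$.} If $v\ge1$, then $f$ vanishes before $J_v$. By Jensen's inequality, $s_i=\sum_{j\le i}f_j^2$ satisfies
\begin{equation}\label{gronwall}
 s_i\le(1+C/n_v)s_{i-1}+2\beta_i^2,\qquad i\in J_v,\ i\ge2 .
\end{equation}
If $v=0$, take instead $s_i=\sum_{j\le i}(f_j-\bar f_i)^2$, where $\bar f_i$ is the mean of $f_1,\dots,f_i$. Then $s_i\le s_{i-1}+(f_i-\bar f_{i-1})^2$. By \eqref{flat} and Cauchy--Schwarz, $(\Pi f(i)-\bar f_{i-1})^2\le Cs_{i-1}/n_0$. So \eqref{gronwall} holds again. In both cases iteration yields a number $\nu$ with $\sum_{j<a_{v+1}}(f_j-\nu)^2\le C\alpha_v^2$.

For $i\in J_{v+1}$ we have $(f_i-\nu)^2\le(C/n_{v+1})\sum_{j<i}(f_j-\nu)^2$. A second iteration gives
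\[
 \sum_{j<a_{v+2}}(f_j-\nu)^2\le C\alpha_v^2,\qquad n_{v+1}o_{v+1}^2\le C\alpha_v^2 .
\]

\emph{Step 2: contraction.} We claim that $n_{u+1}o_{u+1}^2\le\vartheta\,n_uo_u^2$ for $u>v$, with a constant $\vartheta<1$. The values of $f$ on $J_{u+1}$ are convex combinations of those on $J_u$. This settles the cases $n_{u+1}\le n_u/2$ and $o_u=0$.

Otherwise $n_u/8\le h(i)\le n_u/2$ on $J_{u+1}$. Let $q=1\vee\lfloor n_u/32\rfloor$, so that $q\ge n_u/64$ and $2q-1\le h(i)/2$. After an affine transformation, $f$ has minimum $0$ and maximum $1$ on $J_u$, and its mean over the last $q$ points of $J_u$ is at least $1/2$. Call these points group $0$. Cut $J_{u+1}$ into at most $64$ further consecutive groups of $q$ points, the last possibly shorter. By \eqref{weights}, each point of a group gives weight at least $c_0/q$ to each point of the preceding group, for a constant $c_0\in(0,1)$. Hence $c_0^{64}/2\le f\le1$ on $J_{u+1}$, which proves the claim.

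\emph{Step 3: summation.} Define seminorms by $|f|_u^2=\min_\nu\sum_{j\in J_{u-1}\cup J_u}(f_j-\nu)^2$. Then $|f^{(v)}|_u=0$ for $u<v$, and $|f^{(v)}|_u^2\le2n_{u-1}o_{u-1}^2$ for $u\ge v+2$. Steps 1 and 2 therefore give $|f^{(v)}|_u\le C\vartheta^{(u-v)/2}\alpha_v$ for all $u\ge v$. Young's convolution inequality yields $\sum_u|\mu|_u^2\le C\sum_v\alpha_v^2$.

For $i\in J_u$, $i\ge2$, we have $\omega_i(2h(i))\le|x_i|+x^\sharp_{i-1}$, where $x=(\mu-\nu)1_{J_{u-1}\cup J_u}$ and $\nu$ is arbitrary. By the maximal inequality, these $\omega_i(2h(i))^2$ sum to at most $C|\mu|_u^2$. Summing over $u$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $d$ be an integer with $1\le d\le T/2$. Set $\mu_l=d^{-1}\sum_{j=1}^d\mu_j$ for $l\le0$ and $\Delta_l=\mu_l-\mu_{l-d}$ for $l\ge1$. Then $|\Delta_l|\le Ld/T$, and
\begin{itemize}
\item[(i)] $\sum_{l\le n}\Delta_l^2\le C\Omega_n(2d)$ for $2d\le n\le T$;
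\item[(ii)] $|b_i(h)-b_{i-d}(h)|\le C\Delta_i^\sharp$ for $2d<i\le T$ and $h\ge2$.
\end{itemize}
Furthermore, for every $g\ge2$,
\begin{equation}\label{growth}
 \Omega_T(g)\le C\{R^*+(g/T)^2(R^*)^3\}.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $|\Delta_l|$ is clear. Subtracting a constant, assume $\mu_l=0$ for $l\le0$.

(i) For $l>2d$, averaging $|\Delta_l|\le|\mu_l-\mu_j|+|\mu_{l-d}-\mu_j|$ over $l-2d\le j<l-d$ gives $|\Delta_l|\le2\omega_l(2d)+\omega_{l-d}(2d)$. With $\bar\mu_l$ the mean of $\mu_1,\dots,\mu_l$, the other terms satisfy
\[
 \sum_{l=1}^{2d}\Delta_l^2\le C\sum_{l=1}^{2d}(\mu_l-\bar\mu_{2d})^2
 \le C\sum_{l=2}^{2d}(\mu_l-\bar\mu_{l-1})^2\le C\Omega_{2d}(2d).
\]

(ii) Let $A_i=\sum_jp_{ij}(h)\mu_j$ and $\pi=\sum_{j\le d}p_{ij}(h)$. For $j>d$ we have $p_{ij}(h)=(1-\pi)p_{i-d,j-d}(h)$. Hence
\[
 b_i(h)-b_{i-d}(h)=\Delta_i-\sum_jp_{ij}(h)\Delta_j+\pi A_{i-d}.
\]
The first two terms are $O(\Delta_i^\sharp)$ by \eqref{weights}. If $\pi>0$, then $h>i-d>i/2$, so that $\pi\le Cd/i$ and $|A_{i-d}|\le(C/i)\sum_{l<i}|\mu_l|$. Since $\mu_l=\Delta_l+\Delta_{l-d}+\cdots$, we have $\sum_{l<i}|\mu_l|\le\lceil i/d\rceil\sum_{l<i}|\Delta_l|$. So the third term is $O(\Delta_i^\sharp)$ too.

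For \eqref{growth}, note that $\Omega_T(2h^*)\le CR^*$ by Lemma~\ref{lem:key}. This suffices if $2h^*\ge T$. Otherwise take $d=\lfloor h^*\rfloor$ and $x_i=\mu_i-d^{-1}\sum_{j=i-d}^{i-1}\mu_j$. Then $|x_i|\le\omega_i(2d)$ for $i>d$, and $\sum_{i\le d}x_i^2\le C\sum_{l\le d}\Delta_l^2$. The increments of $\mu_i-x_i$ are $\Delta_i/d$, whence
\[
 \omega_i(g)\le|x_i|+x_{i-1}^\sharp+(g/d)\Delta_{i-1}^\sharp .
\]
By (i) and the maximal inequality, $\Omega_T(g)\le C(1+g/d)^2\Omega_T(2d)\le C(1+g/d)^2R^*$. Finally $1/d\le CR^*/T$ by \eqref{Rstar}.
\end{proof}

\subsection{Stochastic terms}

For martingale differences $d_i$, the square function inequality \citep{Bu73} and Minkowski's inequality give $\|\max_n|\sum_{i\le n}d_i|\,\|_4^2\le C\sum_i\|d_i\|_4^2$. In particular,
\begin{equation}\label{forms}
 \Bigl\|\sum_ja_j\epsilon_j\Bigr\|_4^2\le C\sum_ja_j^2,\qquad
 \Bigl\|\sum_{j\ne k}a_{jk}\epsilon_j\epsilon_k\Bigr\|_4^2\le C\sum_{j,k}a_{jk}^2 .
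\end{equation}
Thus $\|z_i(h)\|_4\le C(h\wedge i)^{-1/2}$ and $\|\dot z_i(h)\|_4\le C(h\wedge i)^{1/2}/h$. Suprema over $h$ are handled by
\begin{equation}\label{sup}
 \sup_{g\le h\le G}|X(h)|\le|X(g)|+\int_g^G|\dot X(h)|\,\frac{dh}h .
\end{equation}
For $\bar z_i(g)=\sup_{h\ge g}|z_i(h)|$ this yields
\begin{equation}\label{zbar}
 \|\bar z_i(g)\|_4\le C(g\wedge i)^{-1/2}.
\end{equation}
For an interval $I\subset[2,T]$, let $\Psi_I(h)$ be the maximum of $|\sum_{i\in I'}\epsilon_ie_i(h)|$ over the subintervals $I'$ of $I$. Both $\epsilon_ie_i(h)$ and $\epsilon_i\dot e_i(h)$ are martingale differences. So \eqref{bomega} and \eqref{sup} give, for $2\le g\le G$,
\begin{equation}\label{Psi}
 \Bigl\|\sup_{g\le h\le G}\Psi_I(h)\Bigr\|_4^2\le C\sum_{i\in I}\Bigl\{\omega_i(G)^2+\frac1{g\wedge i}\Bigr\}
 \qquad\text{if } G\le2g\text{ or }\max I\le2g,
\end{equation}
because $\int_g^G(h\wedge\max I)h^{-2}\,dh\le2$ in either case.

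Finally, $E(U-y)_+\le\min(\|U\|_4,\|U\|_4^4/y^3)$ for $y>0$. Splitting the sum below at $2^k=A^2/\delta^2$, we obtain for all $A,\delta>0$
\begin{equation}\label{peel}
 \|U_k\|_4^2\le A^22^k\ \ (k\ge0)\quad\Longrightarrow\quad
 E\sum_{k\ge0}(U_k-\delta2^k)_+\le CA^2/\delta .
\end{equation}

\begin{lemma}\label{lem:var}
Let $I\subset[2,T]$ be a nonrandom interval of $n$ points with $n\le\min I$. There is a function $\eta_I\ge0$ of the errors with $E\eta_I\le C$ such that, simultaneously for all $h\ge2$,
\[
 cn/h-\eta_I\le\sum_{i\in I}z_i(h)^2\le\sum_{i\in I}\bar z_i(h)^2\le Cn/h+\eta_I .
\]
\end{lemma}

\begin{proof}
For $h\ge n\vee2$ it suffices that $\eta_I\ge c+\sum_I\bar z_i(n\vee2)^2$, and this variable has bounded mean by \eqref{zbar}. So let $2\le h\le n$.

Put $Q(h)=\sum_Iz_i(h)^2$ and $Q_1(h)=\sum_I\{z_i(h)^2+\dot z_i(h)^2\}$. The quadratic forms $Q,\dot Q,Q_1$ involve only errors from a fixed set $I^+$ of at most $2n$ indices. Their coefficients are $O(1/h)$ and vanish at distance $h$ or more from the diagonal. By \eqref{forms}, their off-diagonal parts have $L_4$-norm at most $C(n/h)^{1/2}$.

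Let $I^-$ consist of the first $\lfloor n/2\rfloor$ points of $I$. Apply $E(|X|-y)_+\le EX^2/y$ to the centred sums of the $\epsilon_j^2$, with $y\asymp n$. This gives $\zeta\ge0$ with $E\zeta\le C$ and
\[
 \sum_{j\in I^-}\epsilon_j^2\ge cn-\zeta,\qquad\sum_{j\in I^+}\epsilon_j^2\le Cn+\zeta .
\]

By \eqref{weights}, the diagonal part of $Q(h)$ is at least $(c/h)\sum_{I^-}\epsilon_j^2$. Apply \eqref{sup} and \eqref{peel} to the suprema of the modulus of its off-diagonal part over the ranges $2^k\le n/h\le2^{k+1}$. That modulus is then at most $\delta n/h$ plus a variable which is free of $h$ and has mean $O(1/\delta)$. A small constant $\delta$ gives the lower bound.

For the upper bound, let $2\le g\le n$ and use
\[
 \sum_I\bar z_i(g)^2\le\sum_I\bar z_i(n)^2+\int_g^nQ_1(h)\,\frac{dh}h .
\]
For a large constant $C'$, the bounds on the diagonal and off-diagonal parts give $E(Q_1(h)-C'n/h)_+\le C/h+Ch/n$. Hence $\int_2^n(Q_1(h)-C'n/h)_+\,dh/h$ has bounded mean, and the rest of the integral is at most $C'n/g$.
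\end{proof}

The lemma applies to the $O(\lambda)$ dyadic intervals $I_v=(2^v,2^{v+1}]\cap[2,T]$, $v\ge0$, and to their subintervals. We put $\eta_\emptyset=0$.

\subsection{Prescribed schedules}

\begin{proof}[Proof of Theorem~\ref{th:trade}]
Let $d=\lfloor(T-1)/(16N)\rfloor$ and consider the $4N$ cells $(a_k,a_k+4d]$ with $a_k=1+4d(k-1)$. Call a cell free if it contains no point of $\calS$. At least $3N$ cells are free. On a free cell the rule uses the single bandwidth $g_k=\wh h_{a_k+1}$, which is a function of $V,Y_1,\dots,Y_{a_k}$.

Let the mean be $1$. If cell $k$ is free and $g_k\le d$, its last $3d$ predictions average only observations from that cell. Given $V,Y_1,\dots,Y_{a_k}$, each has variance at least $c/g_k$. Hence, for $0<g\le d$,
\[
 r\ge c_1\frac dg\sum_kP(\text{cell $k$ is free},\ g_k\le g).
\]
Choose $g=\min(d,c_1dN/r)\ge cT/(N\vee r)$. Then the sum is at most $N$. So for some $k$ the event $A=\{\text{cell $k$ is free},\ g_k>g\}$ has probability at least $1/2$. Write $a=a_k$ and define $m_\pm\in\calL$ by
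\[
 m_\pm(x)=1\pm\bigl(2d/T-|x-(a+2d)/T|\bigr)_+ .
\]
Use the same errors and the same $V$ under all three means. Then $A$ and $g_k$ are the same under all three. On $A$, for $a+d<i\le a+2d$, the biases $b_i(g_k)$ under $m_+$ and $m_-$ are opposite, and their modulus is at least $cg/T$ by \eqref{lag}. Since $(z-b)^2+(z+b)^2\ge2b^2$,
\[
 R_{m_+}(\wh h)+R_{m_-}(\wh h)\ge c\,dg^2/T^2 .
\]
This gives the lower bound for one of the two means.

The bias of a constant bandwidth $h$ vanishes outside $(a,a+4d+h)$. Thus $R_{m_\pm}(h)\le C(T/h+\lambda)+(4d+h)h^2/T^2$. Take $h=Td^{-1/3}$. Since $N\le T^{1/4}$, we have $h\le Cd$, and so $R^*_{m_\pm}\le Cd^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Write $\wh h=\wh h^{D,H}$, $h_0=h^*\wedge H$ and $R_0=R^*+T/H$. By Lemma~\ref{lem:key}, \eqref{Rstar} and \eqref{bomega},
\[
 \Omega_T(h_0)+T/h_0+\lambda+R_m(h_0)\le CR_0 .
\]
Put
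\[
 X_i(h)=e_i(h)^2-2\epsilon_ie_i(h),\qquad
 \Lambda=\max_{1\le n\le T}\sum_{i=2}^nX_i(h_0),\qquad Z=\sum_{i=2}^T\bar z_i(h_0)^2 .
\]
Then $E(\Lambda+Z)\le CR_0$ by \eqref{zbar} and \eqref{Psi}. The bandwidth $\wt h_t$ attains $\Phi(t)=\min_{2\le h\le H}\sum_{i=2}^tX_i(h)$. For any update times $t_1<\dots<t_q$, possibly random, and $t_0=1$, we therefore have the be-the-leader inequality
\begin{equation}\label{btl}
 \sum_{\nu=1}^q\ \sum_{t_{\nu-1}<i\le t_\nu}X_i(\wt h_{t_\nu})
 \le\sum_{\nu=1}^q\{\Phi(t_\nu)-\Phi(t_{\nu-1})\}\le\Lambda .
\end{equation}
We apply it along two different kinds of subsequences.

\emph{Step 1: the variance.} Let $\calU$ be the set of $u\ge0$ such that $\wt h_t<h_0$ at some update time $t\in[2^u,2^{u+1})$, and let $g_u$ be the smallest of these bandwidths. They are used only within $(t,2t]$, hence on $I_u\cup I_{u+1}$. By Lemma~\ref{lem:var},
\begin{equation}\label{var1}
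 \sum_{i=2}^Tz_i(\wh h_i)^2\le Z+C\sum_{u\in\calU}2^u/g_u+2\sum_v\eta_{I_v}.
\end{equation}
Put $w_v=\sum_{I_v}\omega_i(h_0)^2$ and let $0<\delta\le1$. Use \eqref{Psi} for $h\ge2^v\vee2$, and \eqref{Psi} with \eqref{peel} for the ranges $2^k\le2^v/h\le2^{k+1}$. We obtain $\eta_v'\ge0$ with
\[
 \Psi_{I_v}(h)\le\delta2^v/h+\eta_v'\quad(2\le h\le h_0),\qquad E\eta'_v\le C(1+w_v)/\delta .
\]
Take the $u\in\calU\setminus\{0\}$ of one parity, and apply \eqref{btl} to times in $[2^u,2^{u+1})$ at which these $g_u$ are selected. The interval $(t_{\nu-1},t_\nu]$ belonging to $u$ contains $I_{u-1}=(2^{u-1},2^u]$ and meets only intervals $I_v$ with $v\le u$. Since $e_i^2\ge z_i^2/2-b_i^2$, its contribution to \eqref{btl} is at least
\[
 (c-4\delta)2^u/g_u-\eta_{I_{u-1}}-Cw_{u-1}-2\sum_{v:\ I_v\cap(t_{\nu-1},t_\nu]\ne\emptyset}\eta_v' .
\]
Each $I_v$ meets at most two of the intervals $(t_{\nu-1},t_\nu]$. Choose $\delta$ small and add the results for both parities. The term $u=0$ is at most $1$, so
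\[
 E\sum_{u\in\calU}2^u/g_u\le C\{E\Lambda+\lambda+\Omega_T(h_0)\}\le CR_0 .
\]
By \eqref{var1}, $E\sum_iz_i(\wh h_i)^2\le CR_0$.

\emph{Step 2: a decreasing envelope of the large bandwidths.} Call $(2^{j-1}h_0,2^jh_0]$ class $j$, for $1\le j\le\bar\jmath=1+\lfloor\log_2(T/h_0)\rfloor$. Put $v_j(n)=R_0+\Omega_n(2^jh_0)$. Given $j$ and $k\ge0$, let $n_k\le T$ be maximal with $v_j(n_k)\le2^{k+1}R_0$. By \eqref{Psi}, the supremum $U_k$ of $\Psi_{[2,n_k]}$ over class $j$ satisfies $\|U_k\|_4^2\le CR_02^k$. Apply \eqref{peel} with $\delta R_0/\bar\jmath$ in place of $\delta$. It gives $W_j\ge0$ with $EW_j\le C\bar\jmath/\delta$ and
\begin{equation}\label{class}
 \Psi_{[2,n]}(h)\le(\delta/\bar\jmath)\,v_j(n)+W_j\qquad\text{for all $n\le T$ and all $h$ in class $j$}.
\end{equation}

Call an update time $t\ge2D$ \emph{high} if $\wt h_t>h_0$, and assign to it the class of $\wt h_t$. Let $t_1<\dots<t_q$ be the high times whose class strictly exceeds that of every later high time, and let $t_0=1$. Their classes satisfy $j_1>\dots>j_q$. The last high time is $t_q$, and every high time in $(t_{\nu-1},t_\nu]$ has class at most $j_\nu$. Define
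\[
 h(i)=\wt h_{t_\nu}\quad(t_{\nu-1}<i\le t_\nu),\qquad B=\sum_{i=2}^{t_q}b_i(h(i))^2,
\]
with $B=0$ if there is no high time. The sequence $h(i)$ is nonincreasing. Lemma~\ref{lem:key}, applied pathwise, gives
\begin{equation}\label{env}
 \sum_{i=2}^{t_q}\omega_i(2h(i))^2\le CB .
\end{equation}
Since $2h(i)\ge2^{j_\nu}h_0$ for $i\le t_\nu$, it follows that $v_{j_\nu}(t_\nu)\le R_0+CB$. Now $b_i^2/2\le e_i^2+z_i^2$, \eqref{btl} and \eqref{class} yield
\[
 B/2\le Z+\Lambda+2\sum_{\nu=1}^q\Psi_{[2,t_\nu]}(\wt h_{t_\nu})
 \le Z+\Lambda+2\delta(R_0+CB)+2\sum_{j=1}^{\bar\jmath}W_j .
\]
Choose a small constant $\delta$. As $\bar\jmath^{\,2}\le CT/h_0\le CR_0$, we conclude that $EB\le CR_0$.

\emph{Step 3: the bias.} Let $D'=D\wedge H$ and $\Gamma=\min\{L^2D(D'/T)^2,\Omega_T(2D')\}$. We split $\sum_ib_i(\wh h_i)^2$ into five parts. In parts (c) to (e), $\wh h_i$ was selected at a high time $t$.

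(a) The terms with $\wh h_i\le h_0$ sum to at most $C\Omega_T(h_0)\le CR_0$.

(b) For $i\le2D$ we have $|b_i(\wh h_i)|\le C\omega_i(2D')\le CLD'/T$. These terms sum to at most $C\Gamma$.

(c) Suppose that $t_{\nu-1}<t<t_\nu$. Then $t_{\nu-1}<i\le t_\nu$ and $\wh h_i\le2h(i)$. By \eqref{bomega} and \eqref{env}, these terms sum to at most $CB$.

(d) Suppose that $t=t_\nu$ and $\wt h_t\le D$. These bandwidths are at most $D'$ and lie in distinct classes, so their squares sum to $O(D'^2)$. Each is used at most $D$ times. By $|b_i(h)|\le Lh/T$ and by \eqref{bomega}, these terms sum to at most $C\Gamma$.

(e) Suppose that $t=t_\nu$ and $\wt h_t>D$. Then $D'=D$ and $i-D\in(t_{\nu-1},t_\nu]$. Lemma~\ref{lem:shift}(ii) with $d=D$ gives
\[
 b_i(\wh h_i)^2\le2b_{i-D}(h(i-D))^2+C(\Delta_i^\sharp)^2 .
\]
Let $\tau$ be the last such $t_\nu$. By the maximal inequality, these terms sum to at most $2B+C\sum_{l\le(\tau+D)\wedge T}\Delta_l^2$. Since $h(i)>D$ for $i\le\tau$, Lemma~\ref{lem:shift}(i) and \eqref{env} give $\sum_{l\le\tau}\Delta_l^2\le C\Omega_\tau(2D)\le CB$. The remaining $\Delta_l^2$, at most $D$ in number, sum to at most $\min\{L^2D^3/T^2,C\Omega_T(2D)\}\le C\Gamma$.

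Altogether $R_m(\wh h)\le C(R_0+\Gamma)$. Bounding $\Omega_T(2D')$ by \eqref{growth} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pre}]
The lower bound is trivial for $N>T^{1/4}$. Otherwise let $\rho$ be the oracle ratio of an $N$-prescribed rule. By \eqref{Rstar}, its risk at the constant mean is $r\le C\rho\lambda$. Theorem~\ref{th:trade} gives
\[
 \rho\ge c\,(T/N)^{2/3}(N\vee\rho\lambda)^{-2}.
\]
If $N\ge\rho\lambda$, this reads $\rho\ge c(T/N^4)^{2/3}$. If not, it gives $\rho\ge c(T/(N\lambda^3))^{2/9}$.

For the upper bound, use $\min(D,(R^*)^3)\le D^{2/3}R^*$ and $R^*\ge c\lambda$ in Theorem~\ref{th:oracle}:
\[
 \rho(\wh h^{D,H})\le C\Bigl\{1+\frac{T}{H\lambda}+D^{2/3}\Bigl(\frac{D\wedge H}T\Bigr)^2\Bigr\}.
\]
Here $D\le2T/N$. The choice $H=T$ gives $C\{1+(T/N^4)^{2/3}\}$, and $H=T^{7/9}N^{2/9}\lambda^{-1/3}$ gives $C\{1+(T/(N\lambda^3))^{2/9}\}$. The first expression in braces is the smaller one exactly when $N^{11}\ge T^2\lambda^3$.
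\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{th:oracle} gives $\rho(\wh h)\le C\{1+(T/N^4)^{2/3}\}$, as above, and $\sup_mR_m(\wh h)\le C(T^{1/3}+T/N^3)$. With $L=0$ it gives $r\le C\lambda$. For $N\le T^{1/4}$, Theorem~\ref{th:trade} then provides a mean with $R_m^*\le C(T/N)^{1/3}$ and $R_m(\wh h)\ge cT/\{N(N\vee\lambda)^2\}$. Both assertions follow.
\end{proof}

\subsection{Data-driven schedules}

\begin{lemma}\label{lem:chain}
Let $q,M\in[1,\lambda]$ be integers, let $\theta\ge2$, and put $\gamma=q\theta^{3/2}$. Suppose that $q\lambda^3\gamma^{3q}\le T$. Then the oracle ratio $\rho$ of every $N$-adaptive rule satisfies
\[
 q+1\le N+\Bigl\lfloor\frac{N-1}M\Bigr\rfloor+C(q+1)M^3\frac\rho\theta .
\]
\end{lemma}

\begin{proof}
Starting at $i=2$, form consecutive stages $k=0,\dots,q$. Each consists of $M+1$ cells of
\[
 n=\lfloor(T-1)/((q+1)(M+1))\rfloor\asymp T/(qM)
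\]
points. The last $M$ cells of a stage are its \emph{test cells}, and Lemma~\ref{lem:var} applies to them.

Put $r_k=\lambda\gamma^k$ and $s_k=(qr_k^3/T)^{1/2}\le1$. Let $m_k\in\calL$ start at $1$, have slope $s_j$ during stage $j$ for $1\le j\le k$, and have slope $0$ elsewhere. The bandwidth $h=T/r_k$ lies in $[2,T/q]$, so each stage affects its bias at $O(T/q)$ time points. Therefore
\begin{equation}\label{chainoracle}
 R^*_{m_k}\le Cr_k+C\sum_{j\le k}\frac Tq\,\frac{s_j^2}{r_k^2}\le Cr_k .
\end{equation}
Let $x_0=0$, $x_{q+1}=\infty$, and $x_k=r_k\theta^{-1/2}=q\theta r_{k-1}$ for $1\le k\le q$. The $q+1$ sets $\calH_k=\{h:x_k<T/h\le x_{k+1}\}$ are disjoint.

Use the same errors and the same $V$ under all means. Let $A_k$ be the event that, under $m_q$, the bandwidth is constant on some test cell $I$ of stage $k$, with a value $h\notin\calH_k$. Since $m_k=m_q$ up to the end of stage $k$, the same then happens under $m_k$. We bound the loss on $I$ under $m_k$.

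If $T/h>x_{k+1}$, then $\sum_Ib_i(h)^2\le ns_k^2/x_{k+1}^2\le r_k$. Lemma~\ref{lem:var} gives
\[
 \sum_Iz_i(h)^2\ge c\,nx_{k+1}/T-\eta_I\ge c\,\theta r_k/M-\eta_I .
\]
If $T/h\le x_k$, then $k\ge1$ and $\sum_Iz_i(h)^2\le Cr_k+\eta_I$. The function $m_k$ is nondecreasing and has slope $s_k$ during the $n$ steps preceding any $i\in I$. By \eqref{lag} and $x_k\ge q$,
\[
 b_i(h)\ge c\,s_k\frac{h\wedge n}T\ge\frac{c\,s_k}{Mx_k},\qquad\text{whence}\qquad
 \sum_Ib_i(h)^2\ge\frac{c\,\theta r_k}{M^3}.
\]
In both cases $\sum_Ie_i(h)^2\ge c\,\theta r_k/M^3-Cr_k-\eta_I$. The sum of the $\eta_I$ over the test cells of the stage has mean at most $CM\le Cr_k$. Thus
\[
 R_{m_k}(\wh h)\ge c\,\theta r_kM^{-3}P(A_k)-Cr_k .
\]
With \eqref{chainoracle} and $\rho\ge1$, this gives $P(A_k)\le CM^3\rho/\theta$.

Now count the stages under $m_q$. At most $\lfloor(N-1)/M\rfloor$ of them have a change inside every test cell. In any other stage $k$, either $A_k$ occurs or the rule uses a bandwidth from $\calH_k$. The latter can happen for at most $N$ stages, since the rule uses at most $N$ different bandwidths. Hence $q+1\le\lfloor(N-1)/M\rfloor+N+\sum_k1_{A_k}$. Taking expectations proves the lemma.
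\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ad}]
\emph{Lower bounds.} For (i), apply Lemma~\ref{lem:chain} with $q=M=N$, and define $\theta$ by $q\lambda^3\gamma^{3q}=T$. Then $\theta=c_N(T/\lambda^3)^{2/(9N)}$, and the lemma gives $1\le C(N+1)N^3\rho/\theta$.

For (ii), put $\ell=\lambda/\log\lambda$, $q=\lfloor(1/3-\varepsilon/2)\ell\rfloor$, $M=\lceil2/\varepsilon\rceil$ and $\theta=\lambda^\varepsilon$. For large $T$,
\[
 \log(q\lambda^3\gamma^{3q})\le4\log\lambda+(1-3\varepsilon/2)(1+3\varepsilon/2)\lambda\le\lambda,
\]
so the lemma applies. Since $q+1-N-N/M\ge\varepsilon\ell/3$, it gives $\rho\ge c_\varepsilon\lambda^\varepsilon$.

\emph{A scheme for the upper bounds.} Let $\wt m_i$ be the predictions made by $\wh h^{D,T}$ with $D=\lceil T^{3/4}\rceil$. By Theorem~\ref{th:oracle}, the loss $\wt\Lambda=\sum_{i=2}^T(\wt m_i-\mu_i)^2$ has mean at most $CR^*$. We construct rules of the form
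\[
 \wh h_i=\frac{T}{\xi_i\wedge T^{1/3}},\qquad
 y_i=1+\delta\sum_{l=2}^{i-1}\bigl(\wh m_l(\wh h_l)-\wt m_l\bigr)^2,
\]
where $\xi_i\ge1$ is computed from the observable quantities $y_2,\dots,y_i$. Write $y=y_{T+1}$. Suppose that, for some $\theta\ge1$ and with constants not depending on $\delta$,
\begin{gather}
 \xi_i\ge\theta^{-1/2}\min(T^{1/3},y_i/\theta)\quad\text{for all }i,\label{condA}\\
 \sum_{i=2}^Tz_i(\wh h_i)^2\le C_1y+\eta,\qquad E\eta\le C\theta\lambda.\label{condB}
\end{gather}
We claim that $\delta=1/(6C_1)$ gives $\rho(\wh h)\le C\theta$.

By \eqref{Rstar} there is a constant $c_2$ with $c_2R^*\le T^{1/3}$. Put $G=T\theta^{1/2}/(c_2R^*)$. Then $\Omega_T(G)\le C\theta R^*$ by \eqref{growth}. If $\wh h_i>G$, then $\xi_i<\theta^{-1/2}c_2R^*$, and \eqref{condA} forces $y_i<c_2\theta R^*$. Split the sum defining $y$ just before the last such $i$, if there is one. At that index $b_i(\wh h_i)^2\le1$, and at all later ones $|b_i(\wh h_i)|\le C\omega_i(G)$. Hence
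\[
 y\le1+c_2\theta R^*+3\delta\{\wt\Lambda+C_1y+\eta+1+C\Omega_T(G)\}.
\]
Since $3\delta C_1=1/2$, we get $Ey\le C\theta R^*$. The loss of $\wh h$ is at most $2y/\delta+2\wt\Lambda$, which proves the claim.

\emph{Upper bound in (i).} Let $\theta=(T/\lambda^3)^{2/(9N)}$ and consider the levels $\lambda\theta^{(3k-1)/2}$, $1\le k\le N$. They run from $\lambda\theta$ to $\theta^{-1/2}T^{1/3}$ with ratio $\theta^{3/2}$. Let $\xi_i$ be the largest level not exceeding $y_i$, or the lowest level if there is none. As $y_i$ is nondecreasing, the rule is $N$-adaptive, and \eqref{condA} holds by construction. Since $\xi_i\le y+\lambda\theta$, Lemma~\ref{lem:var} on the intervals $I_v$ gives \eqref{condB}.

\emph{Upper bound in (ii).} Take $\theta=1$ and $\kappa=\lceil\lambda/(\log\lambda)^2\rceil\ge2$. Cut $[2,T]$ into $\kappa$ periods of at most $2T/\kappa$ points. At the first point of a period put $\xi_i=2y_i$. At the other points put $\xi_i=\xi_{i-1}$ if $y_i\le\xi_{i-1}$, and otherwise \emph{jump} to $\xi_i=\kappa y_i$. Then $\xi_i\ge y_i$, so \eqref{condA} holds.

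Apply Lemma~\ref{lem:var} to the $O(\lambda)$ nonempty intersections of the periods with the $I_v$. This gives
\[
 \sum_{i=2}^Tz_i(\wh h_i)^2\le\frac C\kappa\sum_{\text{periods}}\ \max_{i\in\text{period}}\xi_i+\eta,
 \qquad E\eta\le C\lambda .
\]
In a period without a jump the maximum is at most $2y$. In a period with a jump it is at most $\kappa y_e$, where $e$ is the last point of the period. During such a period $y_i$ more than doubles, so these $y_e$ sum to at most $2y$. This proves \eqref{condB}.

It remains to count the changes. At most $2\kappa-1$ occur at the beginning of a period or at its first jump. Any other jump, at $i$ say, follows a most recent jump at some $i'$ in the same period, and $y_i>\kappa y_{i'}$. It changes the bandwidth only if $\kappa y_{i'}<T^{1/3}$. For the $k$th change of this kind we have $y_{i'}\ge\kappa^{k-1}$, so that $\kappa^k<T^{1/3}$. The rule is therefore $N$-adaptive as soon as
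\[
 N\ge2\kappa+\frac{\lambda}{3\log\kappa}=\Bigl(\frac13+o(1)\Bigr)\frac{\lambda}{\log\lambda}.
 \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Altschuler and Talwar(2018)]{AT18}
Altschuler, J. and Talwar, K. (2018). Online learning over a finite action set with limited switching. \emph{Proceedings of the 31st Conference on Learning Theory}, PMLR 75, 1569--1573.

\bibitem[Brown and Low(1996)]{BL96}
Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

\bibitem[Burkholder(1973)]{Bu73}
Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

\bibitem[Chen et al.(2019)]{CYLK19}
Chen, L., Yu, Q., Lawrence, H. and Karbasi, A. (2019). Minimax regret of switching-constrained online convex optimization: no phase transition. arXiv:1910.10873.

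\bibitem[Gafni et al.(2026)]{GIZ26}
Gafni, T., Iyengar, G. and Zeevi, A. (2026). The cost of learning under multiple change points. arXiv:2602.11406.

\bibitem[Gao et al.(2019)]{GHRZ19}
Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. \emph{Advances in Neural Information Processing Systems} 32.

\bibitem[Gijbels et al.(1999)]{GPW99}
Gijbels, I., Pope, A. and Wand, M. P. (1999). Understanding exponential smoothing via kernel regression. \emph{J. Roy. Statist. Soc. Ser. B} 61, 39--50.

\bibitem[Gu and Lafferty(2012)]{GL12}
Gu, H. and Lafferty, J. (2012). Sequential nonparametric regression. arXiv:1206.6408.

\bibitem[H\"ardle and Marron(1985)]{HM85}
H\"ardle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. \emph{Ann. Statist.} 13, 1465--1481.

\bibitem[Hardy and Littlewood(1930)]{HL30}
Hardy, G. H. and Littlewood, J. E. (1930). A maximal theorem with function-theoretic applications. \emph{Acta Math.} 54, 81--116.

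\bibitem[Hart and Yi(1998)]{HY98}
Hart, J. D. and Yi, S. (1998). One-sided cross-validation. \emph{J. Amer. Statist. Assoc.} 93, 620--631.

\bibitem[Kalai and Vempala(2005)]{KV05}
Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71, 291--307.

\bibitem[Spiliotis and Petropoulos(2024)]{SP24}
Spiliotis, E. and Petropoulos, F. (2024). On the update frequency of univariate forecasting models. \emph{European J. Oper. Res.} 314, 111--121.

\bibitem[Steland(2010)]{St10}
Steland, A. (2010). Sequential data-adaptive bandwidth selection by cross-validation for nonparametric prediction. arXiv:1010.6202.

\bibitem[Steland(2012)]{St12}
Steland, A. (2012). Sequential cross-validated bandwidth selection under dependence and Anscombe-type extensions to random time horizons. arXiv:1205.6741.

\bibitem[Wang et al.(2026)]{WGY26}
Wang, Y., Goude, Y. and Yao, Q. (2026). Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541.

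\end{thebibliography}

\end{document}
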